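# The Wang–Landau algorithm competes with the best reweighting of the landscape

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $U$ be a function with at most $m$ values on a finite set, and let $Q$ be a lazy proposal chain, reversible with respect to $\pi$. Consider all Metropolis chains that reweight $\pi$ by a fixed function of $U$. Let $t$ be the infimum of their expected times to reach a global minimum from the worst starting state. We prove that the Wang–Landau algorithm, restarted from $x_0$ with successively halved modification factors, reaches a global minimum in $O(mt(m^2\log(2mt)+L))$ expected steps. Its only parameters are $m$ and a bound $L\ge\log(1/\pi(x_0))$. A similar bound compares it with the number of jumps of Choi's variant of simulated annealing at any fixed temperature.

With a small fixed modification factor, the algorithm also estimates the density of states. The time required is polynomial in $m$, $\log(1/\min\pi)$ and the inverse accuracy, and nearly linear in the relaxation time of the exactly weighted flat-histogram chain. Nothing is assumed about mixing under the inexact weights met along the way. As an application, the annealing phase can be removed from the Jerrum–Sinclair–Vigoda algorithm for the permanent.

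## 1. Introduction

Simulated annealing minimizes a function $U$ on a finite set $\mathcal X$ by running a Metropolis chain for the weights $e^{-U/T}$ while $T$ decreases. The admissible speed of cooling is set by a hill-climbing constant (Hajek, 1988). Choi (2019) lowered this constant by replacing the minimum in the Metropolis rates with a maximum. He then asked whether his process $X^{M_2}$ is still an acceleration when operations are counted.

This process belongs to a large family of methods that change how the energy enters the transition rule. The family includes energy transformations (Catoni, 1998; Choi, 2022), multicanonical sampling (Berg and Neuhaus, 1992), simulated tempering (Marinari and Parisi, 1992) and locally balanced processes (Zanella, 2020; Livingstone et al., 2025). Its best member depends on features of the landscape that the user does not know. This suggests a broader form of Choi's question: can a single algorithm come close, on every landscape, to the operation count of the best member?

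We answer this question for time-homogeneous reversible rules, judged from their worst starting state. The algorithm is that of Wang and Landau (2001), which slightly lowers the weight of the current energy level after each step. Our contributions are as follows.

1. **Competing with every reweighting.** The algorithm reaches any target set almost as fast as the best Metropolis chain whose weights depend on the energy. The overhead is polynomial in the number $m$ of energy levels and otherwise logarithmic (Theorem 3.1, Corollary 3.1).

2. **Competing with $X^{M_2}$.** Run on pairs of neighbouring states, it competes with the number of jumps of $X^{M_2}$ and of the other locally balanced processes at any fixed temperature. Here a jump is charged the inverse of the smallest proposal probability (Theorem 3.2).

3. **Learning the density of states in polynomial time.** Suppose that $m$, $\log(1/\min\pi)$ and the relaxation time under the exact flat-histogram weights are polynomially bounded. Then the algorithm finds these weights in polynomial time from any starting state (Theorem 3.3, Corollary 3.2). This gives a sampler for bipartite perfect matchings that uses no annealing (Corollary 3.3).

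4. **Limits of the comparison.** An overhead of order $m$ is unavoidable. No algorithm can compete in the same way with arbitrary time-dependent weights, or with weights judged from one chosen starting state (Proposition 6.1).

Existing theory for the Wang–Landau algorithm is mostly asymptotic. Atchadé and Liu (2010) and Fort et al. (2015) prove convergence for vanishing step sizes, and Jacob and Ryder (2014) show that the flat-histogram criterion is met in finite time. Fort et al. (2014) compute exit times in a three-state model, and Zhou and Bhatt (2005) study the statistical error. For the related adaptive biasing force method, Lelièvre et al. (2008) obtain rates in the mean-field limit, assuming logarithmic Sobolev inequalities on all level sets. Jerrum et al. (2004) and Ge et al. (2018) learn weights in polynomial time by passing through a sequence of instances, each of which must mix rapidly. We know of no earlier polynomial bound that assumes rapid mixing only at the exact weights. The difficulty is that the chain may mix exponentially slowly under the weights it actually uses.

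Our starting point is the Peskun (1973) comparison on which Choi's analysis rests. After multiplication by a constant, any weights give larger conductances than the ideal ones. The price is time spent in overweighted levels, and the Wang–Landau update limits that time. We combine this observation with two known ideas. One is that entropy dissipation gives approximate stationarity without mixing (Balasubramanian et al., 2022; Liu et al., 2024); we apply it to the joint law of the position and the weights. The other is the exponential potential of online learning (Freund and Schapire, 1997). The idea that one ensemble can cover all the others, once the density of states is known, appears in Hesselbo and Stinchcombe (1995).

Section 2 introduces the chains. Section 3 states the results and Section 4 proves them. Section 5 describes the resulting algorithms, Section 6 discusses their limits, and Section 7 lists open questions.

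## 2. Preliminaries

### 2.1. Two types of reweighted chains: fixed weights and adaptive weights

Let $\pi$ be a positive probability on a finite set $\mathcal X$ with at least two points. Let $Q$ be an irreducible transition matrix with $Q(x,y)>0$ if and only if $Q(y,x)>0$. We always assume that $Q$ is *lazy*, meaning $Q(x,x)\ge 1/2$. Reversibility of $Q$ with respect to $\pi$ is assumed only where stated.

A map $\xi:\mathcal X\to\{1,\dots,m\}$ divides the space into *classes*, some of which may be empty. In the main example the classes are the level sets of $U$. For a vector $w$ indexed by the classes, $w(x)$ means $w_{\xi(x)}$.

**Definition 2.1 (Reweighted Metropolis chain).** For $w\in(0,\infty)^m$, let $P_w$ be the transition matrix with off-diagonal entries
$$P_w(x,y)=\min\Big\{Q(x,y),\ \frac{w(y)\pi(y)}{w(x)\pi(x)}\,Q(y,x)\Big\}.$$
We write $\mu_w$ for the probability proportional to $w(x)\pi(x)$, and $\ell(w)=\log(\max_a w_a/\min_a w_a)$.

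**Definition 2.2 (Wang–Landau algorithm).** Fix a modification factor $\gamma\in(0,1]$ and a state $x_0$. Put $X_0=x_0$ and $\theta_0=0\in\mathbb R^m$, and let
$$X_{t+1}\sim P_{e^{-\theta_t}}(X_t,\cdot),\qquad \theta_{t+1}=\theta_t+\gamma\,\mathbf e_{\xi(X_{t+1})},$$
where $\mathbf e_a$ is the $a$th unit vector. Throughout, we set
$$B=\log\frac1{\pi(x_0)}+m\log\frac2\gamma .$$

The chain $P_w$ is lazy and reversible with respect to $\mu_w$. We use the unnormalized inner product $\langle f,g\rangle_w=\sum_x w(x)\pi(x)f(x)g(x)$ and the quadratic form
$$\mathcal E_w(f)=\langle f,(I-P_w)f\rangle_w=\frac12\sum_{x,y}\min\{w(x)\pi(x)Q(x,y),\,w(y)\pi(y)Q(y,x)\}\,(f(x)-f(y))^2 .$$
For a nonempty proper subset $A$ of $\mathcal X$, such as the set of global minima, define
$$\lambda_w(A)=\min\Big\{\frac{\mathcal E_w(f)}{\|f\|_w^2}: f\ne0,\ f=0\text{ on }A\Big\},\qquad \Lambda(A)=\sup_w\lambda_w(A).$$
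Testing with the indicator of a point gives $\Lambda(A)\le1/2$.

**Lemma 2.1.**

1. *(Comparison)* If $w\le Sw'$ coordinatewise for a number $S>0$, then $\mathcal E_w\le S\,\mathcal E_{w'}$.
2. *(Truncation)* Suppose that $Q$ is reversible with respect to $\pi$. For every $w$ and every $\gamma\in(0,1]$ there is $w'$ with $\ell(w')\le2(m-1)\log(1/\gamma)$ and $\lambda_{w'}(A)\ge\lambda_w(A)-\gamma$.

**Proof.** Item (1) is immediate from the formula for $\mathcal E_w$.

For item (2), sort the coordinates of $w$. Define $w'$ by reducing to $\gamma^{-2}$ each ratio of consecutive coordinates that exceeds $\gamma^{-2}$. With $f=g/\sqrt w$ we have $\|f\|_w^2=\pi(g^2)$ and
$$\mathcal E_w(f)=\sum_{x\ne y}\pi(x)Q(x,y)\Big[\Big(1\wedge\frac{w(y)}{w(x)}\Big)g(x)^2-\Big(\frac{w(x)\wedge w(y)}{w(x)\vee w(y)}\Big)^{1/2}g(x)g(y)\Big].$$
The truncation preserves the order of the weights. If it changes the ratio of a larger weight to a smaller one, that ratio is at least $\gamma^{-2}$ both before and after. Hence each of the two coefficients in brackets changes by at most $\gamma$. By laziness, reversibility and Cauchy–Schwarz, the sum changes by at most $\gamma\,\pi(g^2)$. ∎

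### 2.2. Review of hitting times and entropy decay

Let $t_w(A)$ be the largest, over all starting states, of the expected time that $P_w$ takes to reach $A$. It is standard that
$$\lambda_w(A)\ge 1/t_w(A).\tag{2.1}$$
Indeed, the inverse of the restriction of $I-P_w$ to $A^c$ is a nonnegative matrix with spectral radius $1/\lambda_w(A)$ and largest row sum $t_w(A)$. The same argument applies to any reversible chain.

The next inequality is also known (see Miclo, 1997). We include a proof.

**Lemma 2.2 (Entropy decay in one step).** Let $p$ be a nonnegative measure on $\mathcal X$, let $R=w\pi$, and let $p'=pP_w$. Then
$$\sum_xp'(x)\log\frac{p'(x)}{R(x)}\le\sum_xp(x)\log\frac{p(x)}{R(x)}-\mathcal E_w\big(\sqrt{p/R}\big).$$

**Proof.** Put $\Psi(a)=a\log a$. From $\log u\le u-1$ we get $a\log(a/c)-a+c\ge(\sqrt a-\sqrt c)^2$. Applying this to $a$ and to $b$, with $c=(a+b)/2$, gives
$$\frac{\Psi(a)+\Psi(b)}2-\Psi\Big(\frac{a+b}2\Big)\ge\frac14(\sqrt a-\sqrt b)^2 .$$
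Let $h=p/R$ and $K=2P_w-I$. Then $K$ is a transition matrix, reversible with respect to $R$, and $p'(x)/R(x)=\sum_yK(x,y)\frac{h(x)+h(y)}2$. By Jensen's inequality and reversibility,
$$\sum_xR\,\Psi(h)-\sum_xR\,\Psi(p'/R)\ge\frac14\sum_{x,y}R(x)K(x,y)\big(\sqrt{h(x)}-\sqrt{h(y)}\big)^2=\mathcal E_w(\sqrt h).\qquad∎$$

## 3. Main results

The results are of three kinds.

- Theorem 3.1 and Corollary 3.1 compare hitting times with those of the chains $P_w$.
- Theorem 3.2 extends the comparison to $X^{M_2}$ and related jump processes.
- Theorem 3.3 and its corollaries concern estimation and sampling.

Let $\tau_A=\min\{t\ge0:X_t\in A\}$ for the Wang–Landau algorithm.

**Theorem 3.1 (Hitting times under a fixed modification factor).** Let $A$ be a nonempty proper subset of $\mathcal X$.

1. For every $w$ with $\lambda_w(A)\ge4m\gamma$,
$$\mathbb E\,\tau_A\le2m\Big(\frac{\ell(w)}\gamma+\frac B{\lambda_w(A)}+1\Big).$$
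2. If $Q$ is reversible with respect to $\pi$ and $\gamma<\Lambda(A)/(5m)$, then
$$\mathbb E\,\tau_A\le\frac1\gamma\Big(4m^2\log\frac1\gamma+\log\frac1{\pi(x_0)}\Big).$$

The algorithm uses neither $w$ nor $A$, and restarting removes the need to choose $\gamma$. Given an integer $L\ge\log(1/\pi(x_0))$, the *restarted algorithm* performs independent runs $k=1,2,\dots$ of Definition 2.2. Run $k$ has $\gamma=2^{-k}$ and length
$$n_k=8\cdot2^k(4m^2k+L).$$

**Corollary 3.1 (Competing with the best weights).** Suppose that $Q$ is reversible with respect to $\pi$. For every $t\ge1/\Lambda(A)$, and in particular for $t=\inf_wt_w(A)$, the restarted algorithm reaches $A$ in an expected number of steps at most
$$240\,m\,t\,\big(4m^2\log_2(10mt)+L\big).\tag{3.1}$$

For uniform $\pi$ one can take $L=\lceil\log|\mathcal X|\rceil$. When the classes are energy levels, the infimum includes the Metropolis chain at every temperature and under every transformation of the energy, monotone or not.

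*Remark 3.1 (Simulated tempering).* Consider a reversible chain on pairs $(x,k)$ with stationary weights $c_k\pi(x)e^{-U(x)/T_k}$. Suppose that each step either changes only $k$ or makes a Metropolis move at temperature $T_k$. Put $w=\sum_kc_ke^{-U/T_k}$. On functions of $x$ alone, the quadratic form of this chain is at most $\mathcal E_w$, because a sum of minima is at most the minimum of the sums (compare Madras and Piccioni, 1999). Hence $t$ in (3.1) may be taken to be its worst-start expected hitting time, for any choice of the $T_k$ and $c_k$.

*Remark 3.2 (Energies with many values).* One can use the level sets of $\lfloor\beta U\rfloor$ as classes. A weight whose logarithm is a $\beta$-Lipschitz function of $U$ varies by a factor of at most $e$ on each class. Replacing it by its minimum on each class reduces $\lambda_w(A)$ by a factor of at most $e$.

We turn to jump processes. Suppose that $Q$ is reversible with respect to $\pi$, and let $q$ be its smallest positive off-diagonal entry. For a symmetric $m\times m$ matrix $s$ with positive entries, let $J_s$ be the random walk with conductances
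$$c(x,y)=\pi(x)Q(x,y)\,s(\xi(x),\xi(y)),\qquad x\ne y .$$
Let $j_s(A)$ be its worst-start expected time to reach $A$.

At temperature $T$, Choi's process $X^{M_2}$ has rates $Q(x,y)\max\{1,e^{(U(x)-U(y))/T}\}$. Labelling classes by their energies, its jump chain is $J_s$ with $s(a,b)=e^{-(a\wedge b)/T}$. The jump chain of the classical process has $s(a,b)=e^{-(a\vee b)/T}$. Every locally balanced process with target $\mu_w$ and a positive balancing function also has a jump chain of this form.

The *pair algorithm* is the restarted algorithm on
$$\widehat{\mathcal X}=\{(x,y):x\ne y,\ Q(x,y)>0\},\qquad\hat\pi(x,y)\propto\pi(x)Q(x,y),$$
with the $m^2$ classes $(\xi(x),\xi(y))$. From $(x,y)$ it proposes $(y,x)$ with probability $1/4$, proposes $(x,y')$ with probability $Q(x,y')/4$ for each $y'\notin\{x,y\}$, and otherwise stays. Each step evaluates $\xi$ at no more than one new state.

**Theorem 3.2 (Competing with $X^{M_2}$ in number of operations).** Suppose that $Q$ is reversible with respect to $\pi$. Start the pair algorithm from $(x_0,y_0)$ with an integer $L\ge\log(1/(q\pi(x_0)))$, and put $t=20\,q^{-1}\inf_sj_s(A)$. Then the first coordinate reaches $A$ in an expected number of steps at most
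$$240\,m^2t\,\big(4m^4\log_2(10m^2t)+L\big).$$

For the lazy simple random walk on a $D$-regular graph, $q^{-1}=2D$. The direct simulation of $X^{M_2}$ in Choi (2019, Section 5) evaluates $U$ at all $D$ neighbours per jump. So in this case the factor $q^{-1}$ is, up to a constant, the cost of one jump.

For the remaining results, discard any empty classes, so that $m$ counts the nonempty ones. Let $Z_a=\pi(\xi=a)$ be the *density of states* and let $w^*_a=1/Z_a$. The flat-histogram law $\mu^*=\mu_{w^*}$ gives mass $1/m$ to each class. Let $\lambda^*$ be the spectral gap of $P_{w^*}$.

The algorithm aims to make $e^{\theta_t}$ proportional to $Z$. Let $v_t$ be the probability vector proportional to $(e^{\theta_{t,a}}/Z_a)_a$, and let $\nu_t$ be the conditional law of $X_t$ given $\theta_t$. We measure the error by
$$\mathrm{err}_t=\max\Big\{\sum_a\Big|v_t(a)-\frac1m\Big|,\ \sum_x|\nu_t(x)-\mu^*(x)|\Big\}.$$

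**Theorem 3.3 (Finite-time convergence to the density of states).** For every $x_0$, every $\gamma\in(0,1]$ and every $n\ge1$,
$$\frac1n\sum_{t=0}^{n-1}\mathbb E\,\mathrm{err}_t^2\le\frac{28m\gamma}{\lambda^*}+\frac{7m}n\Big(\frac{\ell(w^*)}\gamma+\frac{2B}{\lambda^*}+1\Big).$$

The first term agrees with the error of order $\sqrt\gamma$ reported by Zhou and Bhatt (2005).

**Corollary 3.2 (Polynomial-time estimation and sampling).** Let $0<\lambda\le\lambda^*$, $L\ge1\vee\log(1/\min\pi)$ and $\varepsilon\in(0,1)$. Put $\delta=\varepsilon/(8m)$ and
$$\gamma=\frac{\delta^2\lambda}{56m},\qquad n=\Big\lceil\frac{14m}{\delta^2}\Big(\frac L\gamma+\frac{2L+2m\log(2/\gamma)}\lambda+1\Big)\Big\rceil=O\Big(\frac{m^6\,(L+\log(1/\lambda))}{\varepsilon^4\lambda}\Big).$$
Stop the algorithm at an independent time $t$, uniform on $\{0,\dots,n-1\}$. Then the law of $X_t$ is within $\delta$ of $\mu^*$ in $\ell^1$. Moreover, with probability at least $3/4$,
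$$\Big|\theta_{t,a}-\theta_{t,b}-\log\frac{Z_a}{Z_b}\Big|\le\varepsilon\quad\text{for all }a,b .$$

The classes need not be energy levels. If they are the temperatures of a simulated tempering chain, the corollary estimates the ratios of partition functions, with no mixing assumption other than a gap for the exactly weighted chain on the full ladder.

For a second example, let $\mathcal X$ consist of the perfect and near-perfect matchings of the complete bipartite graph on $k+k$ vertices. Give each edge a positive activity, and let $\pi$ be proportional to the product of the activities in a matching. Let $\xi$ record the unmatched vertices, so that $m=k^2+1$. Jerrum et al. (2004, Theorem 3.1) prove that, for their lazy add–remove–slide proposal, $1/\lambda^*$ is bounded by a polynomial in $k$, uniformly in the activities. They then find $w^*$ by annealing the activities. That step can be omitted.

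**Corollary 3.3 (Perfect matchings without annealing).** Let $G$ be a bipartite graph on $k+k$ vertices that has a perfect matching. Fix the activities at $1$ on the edges of $G$ and $1/k!$ elsewhere. Repeat the run of Corollary 3.2 until its output is a perfect matching of $G$. The result is within $\varepsilon$ of uniform in total variation, and the expected time is polynomial in $k$ and $1/\varepsilon$.

By the reduction of counting to sampling (Jerrum et al., 1986), this approximates the permanent of a $0$–$1$ matrix in randomized polynomial time. The existence of such an algorithm and the gap estimate are due to Jerrum et al. (2004). The new point is that a general-purpose method finds the weights directly on the final instance.

## 4. Proof of the main results

### 4.1. Proof of Theorem 3.1

We first prove two lemmas. In the first we allow $A=\emptyset$, in which case $\tau_A=\infty$. We may assume $x_0\notin A$. Write $\tau=\tau_A$ and define
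$$p_t(x,\theta)=\mathbb P(X_t=x,\ \theta_t=\theta,\ \tau>t),\qquad R(x,\theta)=\pi(x)e^{-\theta(x)},$$
$$f_{t,\theta}=\sqrt{p_t(\cdot,\theta)/R(\cdot,\theta)},\qquad D_t=\sum_\theta\mathcal E_{e^{-\theta}}(f_{t,\theta}).$$
Here $\theta$ ranges over $\{0,\gamma,2\gamma,\dots\}^m$. We write $|\theta|=\sum_a\theta_a$, so that $|\theta_t|=\gamma t$.

**Lemma 4.1 (Total dissipation).** For every $n\ge1$,
$$\sum_{t=0}^{n-1}D_t\le2\gamma\,\mathbb E[\tau\wedge n]+B .$$

**Proof.** For a finitely supported nonnegative measure $p$ on pairs $(x,\theta)$, put $F(p)=\sum p\log(p/R)$. This functional is additive over measures with disjoint supports.

Let $p_t'(y,\theta)=\mathbb P(X_{t+1}=y,\ \theta_t=\theta,\ \tau>t)$. Lemma 2.2, applied separately for each $\theta$, gives
$$F(p_t')\le F(p_t)-D_t .$$
The update $(y,\theta)\mapsto(y,\theta+\gamma\mathbf e_{\xi(y)})$ is injective and multiplies $R$ by $e^{-\gamma}$. It sends $p_t'$ to $p_{t+1}+k_{t+1}$, where $k_t(x,\theta)=\mathbb P(X_t=x,\ \theta_t=\theta,\ \tau=t)$. Therefore
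$$F(p_{t+1})+F(k_{t+1})\le F(p_t)-D_t+\gamma\,\mathbb P(\tau>t).$$
The law of $(X_{\tau\wedge n},\theta_{\tau\wedge n})$ is $\bar p=p_n+k_1+\dots+k_n$. These summands have disjoint supports, because $|\theta|$ determines the time and $p_n$ vanishes on $A$. Summing over $t$ gives
$$F(\bar p)\le\log\frac1{\pi(x_0)}-\sum_{t<n}D_t+\gamma\,\mathbb E[\tau\wedge n].\tag{4.1}$$
On the other hand, $R(x,\theta)\le\pi(x)$, so Jensen's inequality gives
$$F(\bar p)\ge\sum_{x,\theta}\bar p(x,\theta)\log\frac{\bar p(x,\theta)}{\pi(x)e^{-|\theta|}}-\gamma\,\mathbb E[\tau\wedge n]\ge-\log\sum_\theta e^{-|\theta|}-\gamma\,\mathbb E[\tau\wedge n].$$
Finally, $\sum_\theta e^{-|\theta|}=(1-e^{-\gamma})^{-m}\le(2/\gamma)^m$. Combining this with (4.1) proves the lemma. ∎

Now fix comparison weights $w$ and put
$$S(\theta)=\sum_aw_ae^{\theta_a},\qquad v_\theta(a)=\frac{w_ae^{\theta_a}}{S(\theta)},\qquad\sigma_t=v_{\theta_t}(\xi(X_t)).$$
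The vector $v_\theta$ is largest on the classes where $e^{-\theta}$ is smallest relative to $w$. The second lemma says that every trajectory spends a fair share of its time in those classes.

**Lemma 4.2 (Time in underweighted classes).** On every trajectory, and for every integer $N\ge0$,
$$\sum_{t=0}^{N-1}\sigma_t\ge\frac Nm-\frac{\ell(w)}\gamma-1 .$$

**Proof.** The function $\log S$ is convex with gradient $v_\theta$. Hence $\log S(\theta_t)-\log S(\theta_{t-1})\le\gamma\sigma_t$ for $t\ge1$. By the inequality of arithmetic and geometric means, $S(\theta_N)\ge m\,e^{\gamma N/m}\min_aw_a$. Also $S(0)\le m\max_aw_a$. It follows that $\gamma\sum_{t=1}^N\sigma_t\ge\gamma N/m-\ell(w)$. Since $0\le\sigma_t\le1$, shifting the range of summation costs at most $1$. ∎

We now prove item (1). Since $w\le S(\theta)e^{-\theta}$ coordinatewise, Lemma 2.1(1) gives
$$\mathcal E_w\le S(\theta)\,\mathcal E_{e^{-\theta}}.\tag{4.2}$$
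The function $f_{t,\theta}$ vanishes on $A$, and
$$\|f_{t,\theta}\|_w^2=\sum_xw(x)e^{\theta(x)}p_t(x,\theta)=S(\theta)\sum_xv_\theta(\xi(x))\,p_t(x,\theta).$$
Apply the definition of $\lambda_w(A)$ and (4.2), divide by $S(\theta)$, and sum over $\theta$. This gives
$$\lambda_w(A)\,\mathbb E[\sigma_t;\ \tau>t]\le D_t .$$
Lemma 4.2 with $N=\tau\wedge n$, followed by Lemma 4.1, now yields
$$\frac{\mathbb E[\tau\wedge n]}m\le\frac{\ell(w)}\gamma+1+\frac{2\gamma\,\mathbb E[\tau\wedge n]+B}{\lambda_w(A)} .$$
By hypothesis $2\gamma/\lambda_w(A)\le1/(2m)$. Rearranging and letting $n\to\infty$ proves item (1).

For item (2), choose $w$ with $\lambda_w(A)\ge5m\gamma$, and let $w'$ be given by Lemma 2.1(2). Then $\lambda_{w'}(A)\ge4m\gamma$, so item (1) gives
$$\gamma\,\mathbb E\,\tau\le4m(m-1)\log\frac1\gamma+\frac12\log\frac1{\pi(x_0)}+\frac m2\log\frac2\gamma+2m\gamma .$$
Since $\gamma\le1/(10m)$, the last two terms sum to at most $4m\log(1/\gamma)$. ∎

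### 4.2. Proof of Corollary 3.1

Let $k_0$ be the least integer with $2^{k_0}>5mt$, so that $2^{k_0}\le10mt$. By Theorem 3.1(2) and Markov's inequality, each run $k\ge k_0$ misses $A$ with probability at most $1/8$. Since $2n_k\le n_{k+1}\le4n_k$, the expected number of steps is at most
$$2n_{k_0}+\sum_{i\ge1}8^{-i}4^in_{k_0}=3n_{k_0},$$
which is bounded by (3.1). The choice $t=\inf_wt_w(A)$ is allowed by (2.1). ∎

### 4.3. Proof of Theorem 3.2

The pair proposal is lazy, irreducible and reversible with respect to $\hat\pi$, and $\hat\pi(x_0,y_0)\ge q\pi(x_0)$. Let $\hat A=\{(x,y)\in\widehat{\mathcal X}:x\in A\}$, and regard $s$ as a weight on the $m^2$ classes. By Corollary 3.1 it suffices to prove that
$$\lambda_s(\hat A)\ge\frac q{20\,j_s(A)} .$$
The normalizing constant of $\hat\pi$ cancels in the Rayleigh quotient, so we omit it.

Let $F$ vanish on $\hat A$. Put $c(x)=\sum_yc(x,y)$ and $\varphi(x)=\sum_yc(x,y)F(x,y)/c(x)$. Then $\varphi$ vanishes on $A$. Define
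$$V=\sum_{x,y}c(x,y)(F(x,y)-\varphi(x))^2,\qquad W=\sum_{x,y}c(x,y)(F(x,y)-F(y,x))^2 .$$
The conductance between $(x,y)$ and $(y,x)$ is $c(x,y)/4$. The conductance between $(x,y)$ and $(x,y')$ is
$$\frac14\min\{c(x,y)Q(x,y'),\ c(x,y')Q(x,y)\}\ge\frac q4\,\frac{c(x,y)c(x,y')}{c(x)} .$$
Hence $\mathcal E_s(F)\ge W/8+qV/4$. By the triangle inequality in $\ell^2(c)$,
$$\frac12\sum_{x,y}c(x,y)(\varphi(x)-\varphi(y))^2\le\frac12\big(2\sqrt V+\sqrt W\big)^2\le4V+W .$$
Applying (2.1) to $J_s$, and using $j_s(A)\ge1$, we obtain
$$\|F\|_s^2=V+\sum_xc(x)\varphi(x)^2\le j_s(A)\,(5V+W)\le\frac{20\,j_s(A)}q\,\mathcal E_s(F).\qquad∎$$

### 4.4. Proof of Theorem 3.3

Use the notation of Section 4.1 with $A=\emptyset$ and $w=w^*$. Then $w\pi=m\mu^*$ and $v_{\theta_t}=v_t$.

Fix $t$ and a value $\theta$ of $\theta_t$ with positive probability. Let $\nu$ be the conditional law of $X_t$ given $\theta_t=\theta$, and define
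$$\kappa(x)=m\,v_\theta(\xi(x))\,\mu^*(x),\qquad z=\sqrt{\nu\kappa},\qquad\rho=\sum_xz(x),\qquad\bar\sigma=\sum_x\nu(x)\,v_\theta(\xi(x)).$$
The measure $\kappa$ is a probability, so $0\le\rho\le1$. Also $\|\kappa-\mu^*\|_1=\sum_a|v_\theta(a)-1/m|$. We must therefore bound the distances from both $\nu$ and $\kappa$ to $\mu^*$.

For $f=\sqrt{\nu/R(\cdot,\theta)}$, direct computation gives
$$\|f\|_w^2=S(\theta)\,\bar\sigma,\qquad\langle f,1\rangle_w=\sqrt{S(\theta)}\,\rho,\qquad\|1\|_w^2=m .$$
The Poincaré inequality for $P_{w^*}$ states that $\lambda^*(\|f\|_w^2-\langle f,1\rangle_w^2/m)\le\mathcal E_w(f)$. Together with (4.2), it gives
$$G:=m\bar\sigma-\rho^2\le\frac m{\lambda^*}\,\mathcal E_{e^{-\theta}}(f).\tag{4.3}$$

Since $m\bar\sigma=\sum_xz(x)^2/\mu^*(x)$, Cauchy–Schwarz gives
$$G=\sum_x\frac{(z(x)-\rho\mu^*(x))^2}{\mu^*(x)}\ge\|z-\rho\mu^*\|_1^2 .$$
For $\zeta\in\{\nu,\kappa\}$, it also gives $\|\zeta-z\|_1\le\|\sqrt\nu-\sqrt\kappa\|_2=\sqrt{2(1-\rho)}$. Therefore
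$$\|\zeta-\mu^*\|_1\le\sqrt{2(1-\rho)}+\sqrt G+(1-\rho)\le(1+\sqrt2)\sqrt{1-\rho^2}+\sqrt G .$$
Because $(1+\sqrt2)^2+1<7$, on the event $\{\theta_t=\theta\}$ we have
$$\mathrm{err}_t^2\le7(1-\rho^2+G)=7(1-m\bar\sigma+2G).$$

Now average over $\theta$. Since $f_{t,\theta}=\mathbb P(\theta_t=\theta)^{1/2}f$, inequality (4.3) yields
$$\mathbb E\,\mathrm{err}_t^2\le7\Big(1-m\,\mathbb E\sigma_t+\frac{2m}{\lambda^*}D_t\Big).$$
Lemma 4.2 gives $\sum_{t<n}(1-m\,\mathbb E\sigma_t)\le m(\ell(w^*)/\gamma+1)$, and Lemma 4.1 gives $\sum_{t<n}D_t\le2\gamma n+B$. Summing over $t$ and dividing by $n$ completes the proof. ∎

### 4.5. Proof of Corollary 3.2

We have $\ell(w^*)\le L$ and $B\le L+m\log(2/\gamma)$. So each of the two terms in Theorem 3.3 is at most $\delta^2/2$, and $\mathbb E\,\mathrm{err}_t^2\le\delta^2$ at the random time $t$. The claim about the law of $X_t$ follows by convexity.

By Markov's inequality, $\mathrm{err}_t\le2\delta$ with probability at least $3/4$. On this event $|mv_t(a)-1|\le\varepsilon/4$ for all $a$. Hence
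$$\big|\theta_{t,a}-\theta_{t,b}-\log(Z_a/Z_b)\big|=\big|\log(v_t(a)/v_t(b))\big|\le\varepsilon.\qquad∎$$

### 4.6. Proof of Corollary 3.3

Here $\log(1/\min\pi)=O(k^2\log(k+1))$, so by the cited gap estimate each run has polynomial length. Let $E$ be the set of perfect matchings of $G$. Each has weight $1$, and the remaining perfect matchings of the complete bipartite graph have total weight at most $1$. Hence $\mu^*(E)\ge1/(2m)$, and $\mu^*(\cdot\mid E)$ is uniform.

The output of a run is within $\delta=\varepsilon/(8m)$ of $\mu^*$ in $\ell^1$. It therefore lies in $E$ with probability at least $1/(4m)$. Its conditional law given $E$ is within $\delta/\mu^*(E)\le\varepsilon$ of uniform in total variation. ∎

## 5. Two algorithms

Both procedures store the current state and a visit count $N_a$ for each class seen so far. One step proposes $y\sim Q(x,\cdot)$ and accepts it with probability
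$$1\wedge\frac{\pi(y)Q(y,x)}{\pi(x)Q(x,y)}\,e^{\gamma(N_{\xi(x)}-N_{\xi(y)})}.$$
It then adds one to the count of the class now occupied.

**Algorithm 1 (Minimization).** *Input:* $U$, a lazy $\pi$-reversible $Q$, a state $x_0$, and the bounds $m$ and $L$. For $k=1,2,\dots$:

1. Return to $x_0$, clear the counts, and set $\gamma=2^{-k}$.
2. Perform $n_k$ steps, keeping the state of lowest energy seen in any run.

**Algorithm 2 (Density of states).** *Input:* $\xi$, $\pi$ up to a constant, a lazy $Q$, a state $x_0$, and the parameters of Corollary 3.2.

1. Draw $t$ uniformly from $\{0,\dots,n-1\}$ and perform $t$ steps.
2. Output the current state, and $\gamma(N_a-N_b)$ as the estimate of $\log(Z_a/Z_b)$.

Algorithm 1 needs no information about barrier heights, but it does not certify that the minimum has been found. Algorithm 2 needs a lower bound on $\lambda^*$.

## 6. Epilogue: can one compete with more?

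Corollary 3.1 loses a power of $m$, and its benchmark uses fixed weights and the worst starting state. The next result shows that some such restrictions apply to every algorithm. In it, an algorithm knows the graph and the distribution of $U$, and learns more only by evaluating $U$. Its cost is the number of evaluations up to the first one at the minimizer $z$.

**Proposition 6.1.**

1. For $M\ge k\ge1$ there is a random landscape with at most $k+2$ energy levels on which $\inf_wt_w(\{z\})=O(M)$, while every algorithm has expected cost at least $kM/2$.
2. For $h\ge1$ there is a random landscape with fewer than $2^{h+1}$ states and at most $2h+2$ levels on which every algorithm has expected cost at least $2^{h-1}$. Yet from one fixed state, some $P_w$ reaches $z$ in $O(h^2)$ steps with probability at least $1/2$. Two weight vectors used in succession do so from every state.

**Proof.** In both examples $z$ is a uniformly random leaf of a tree, $U(z)=0$, and the value of $U$ at any other state does not depend on $z$. An algorithm must therefore examine at least half of the leaves on average.

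For item (1), join a root to $k$ hubs and give each hub $M$ leaves. Let $Q$ be the lazy simple random walk and $\pi$ its stationary law. Put $U=1$ at the root, and $U=i+1$ on hub $i$ and on its leaves other than $z$. Give weight $1$ to $z$ and to its branch, weight $\eta$ to the root, and weight $\eta^2$ to the other branches. In the limit $\eta\to0$, the chain leaves a wrong branch in $O(M)$ expected steps, enters the right one in $O(k)$, and then finds $z$ in $O(M)$. Expected hitting times are continuous at this limit.

For item (2), take the binary tree of depth $h$, with $\pi$ uniform and $Q=1/6$ on each edge. Put $U=1$ at the root, and $U=2d+i$ at each vertex other than $z$ of depth $d\ge1$ and last digit $i$. Give weight $1$ to the energies that occur on the path from the root to $z$, and weight $\eta$ to all others. As $\eta\to0$, the chain started at the root becomes a lazy walk on that path, with expected hitting time $3h(h+1)$. From any other state, the zero-temperature Metropolis chain reaches the root or $z$ in at most $6h$ expected steps. Markov's inequality and continuity give both claims. ∎

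The comparisons of Section 3 are with fixed rules, including $X^{M_2}$ at each fixed temperature. We do not claim that the Wang–Landau algorithm competes with annealing under every cooling schedule.

## 7. Conclusion and future work

If some fixed reweighting of the energy levels lets a Metropolis chain find the minimum quickly from every state, then the Wang–Landau algorithm finds it quickly too, up to the overhead in (3.1). On pairs of states it competes in the same way with $X^{M_2}$ at any fixed temperature. If the exact flat-histogram chain mixes rapidly, the algorithm also learns its weights without an annealing path.

Several questions remain. The best possible overhead in Corollary 3.1 lies between $m$ and $m^3$, apart from logarithmic terms. The factor $\varepsilon^{-4}$ in Corollary 3.2 should improve with a decreasing modification factor. We have not analysed the usual practice of halving $\gamma$ when the histogram looks flat. It would also be useful to extend Lemma 4.1 to metadynamics with continuous reaction coordinates.

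## References

Y. F. Atchadé and J. S. Liu (2010). The Wang–Landau algorithm in general state spaces: applications and convergence analysis. *Statist. Sinica* 20, 209–233.

K. Balasubramanian, S. Chewi, M. A. Erdogdu, A. Salim and S. Zhang (2022). Towards a theory of non-log-concave sampling: first-order stationarity guarantees for Langevin Monte Carlo. *Proc. COLT*.

B. A. Berg and T. Neuhaus (1992). Multicanonical ensemble: a new approach to simulate first-order phase transitions. *Phys. Rev. Lett.* 68, 9–12.

O. Catoni (1998). The energy transformation method for the Metropolis algorithm compared with simulated annealing. *Probab. Theory Related Fields* 110, 69–89.

M. C. H. Choi (2019). An improved variant of simulated annealing that converges under fast cooling. arXiv:1901.10269.

M. C. H. Choi (2022). Landscape modification meets spin systems: from torpid to rapid mixing, tunneling and annealing in the low-temperature regime. arXiv:2208.10054.

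G. Fort, B. Jourdain, E. Kuhn, T. Lelièvre and G. Stoltz (2014). Efficiency of the Wang–Landau algorithm: a simple test case. *Appl. Math. Res. Express* 2014, 275–311.

G. Fort, B. Jourdain, E. Kuhn, T. Lelièvre and G. Stoltz (2015). Convergence of the Wang–Landau algorithm. *Math. Comp.* 84, 2297–2327.

Y. Freund and R. E. Schapire (1997). A decision-theoretic generalization of on-line learning and an application to boosting. *J. Comput. System Sci.* 55, 119–139.

R. Ge, H. Lee and A. Risteski (2018). Beyond log-concavity: provable guarantees for sampling multi-modal distributions using simulated tempering Langevin Monte Carlo. *Proc. NeurIPS*.

B. Hajek (1988). Cooling schedules for optimal annealing. *Math. Oper. Res.* 13, 311–329.

B. Hesselbo and R. B. Stinchcombe (1995). Monte Carlo simulation and global optimization without parameters. *Phys. Rev. Lett.* 74, 2151–2155.

P. E. Jacob and R. J. Ryder (2014). The Wang–Landau algorithm reaches the flat histogram criterion in finite time. *Ann. Appl. Probab.* 24, 34–53.

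M. Jerrum, A. Sinclair and E. Vigoda (2004). A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. *J. ACM* 51, 671–697.

M. Jerrum, L. Valiant and V. Vazirani (1986). Random generation of combinatorial structures from a uniform distribution. *Theoret. Comput. Sci.* 43, 169–188.

T. Lelièvre, M. Rousset and G. Stoltz (2008). Long-time convergence of an adaptive biasing force method. *Nonlinearity* 21, 1155–1181.

K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman and D. X. Wu (2024). Locally stationary distributions: a framework for analyzing slow-mixing Markov chains. *Proc. FOCS*.

S. Livingstone, G. Vasdekis and G. Zanella (2025). Foundations of locally-balanced Markov processes. arXiv:2504.13322.

N. Madras and M. Piccioni (1999). Importance sampling for families of distributions. *Ann. Appl. Probab.* 9, 1202–1225.

E. Marinari and G. Parisi (1992). Simulated tempering: a new Monte Carlo scheme. *Europhys. Lett.* 19, 451–458.

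L. Miclo (1997). Remarques sur l'hypercontractivité et l'évolution de l'entropie pour des chaînes de Markov finies. *Séminaire de Probabilités XXXI*, 136–167.

P. H. Peskun (1973). Optimum Monte-Carlo sampling using Markov chains. *Biometrika* 60, 607–612.

F. Wang and D. P. Landau (2001). Efficient, multiple-range random walk algorithm to calculate the density of states. *Phys. Rev. Lett.* 86, 2050–2053.

G. Zanella (2020). Informed proposals for local MCMC in discrete spaces. *J. Amer. Statist. Assoc.* 115, 852–865.

C. Zhou and R. N. Bhatt (2005). Understanding and improving the Wang–Landau algorithm. *Phys. Rev. E* 72, 025701.
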